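\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb E}
\newcommand{\avg}[1]{\langle #1\rangle}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\eps}{\varepsilon}

\title{The critical learning rate and the onset of chaos\\ in a minority game without decision noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the on-line minority game with random information, in which price-taking agents divide their stake between two strategies in logit proportions. Throughout the symmetric phase $\alpha<\alpha_c$, and in the limit of many agents, we prove that the equilibrium associated with zero initial scores loses stability exactly at the learning rate $\Gamma_c=4/[1-Q(\alpha)]$, with $Q$ explicit. This corrects an estimate of Marsili and Challet. For every $\Gamma>\Gamma_c$ the infinite market has a stationary state that is chaotic. An observer who knows the strategies, the initial scores and all the news, except during an arbitrarily short interval of rescaled time, eventually explains none of the volatility. We prove that such a state is reached in two regimes: near $\Gamma_c$, from small thermal perturbations of the equilibrium, and for bounded $\Gamma$ and small $\alpha$, from zero scores. In both regimes the volatility per agent dies out if $\Gamma\le\Gamma_c$.
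\end{abstract}

\section{Introduction}

The Minority Game (MG) of \citet{CZ}, which grew out of the bar problem of \citet{Arthur}, is a minimal model of speculation. In each round $N$ agents see one of $P$ news items, buy or sell according to fixed strategies, and learn which strategy would have put them on the minority side. When $\alpha=P/N$ is below $\alpha_c=0.3374\ldots$, they are numerous enough to remove every predictable pattern \citep{CMZ}. In this symmetric phase the price can nevertheless fluctuate violently.

\citet{MC00} identified over-reaction as a cause. Without information they found a cycle of period two as soon as the learning rate $\Gamma$ exceeds $2$. With information they estimated the threshold as
\begin{equation}\label{old}
\frac{4}{(1-Q)(1+\sqrt\alpha)^2},
\end{equation}
where $Q$ is the mean squared preference of an agent between her strategies, and they called the dynamics above it turbulent. Their simulations showed only a crossover, and they left the analysis of the turbulent state open.

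Later work described the volatility by non-rigorous methods. \citet{MC01} derived a Langevin equation with a self-consistent temperature and a Gibbs stationary law. They also pointed out that \eqref{old} neglects the noise and holds the agents' positions fixed for $P$ rounds. \citet{CH} gave a generating functional theory of the on-line game. Chaos has been found in other models of learning in games \citep{GF,PPP}, whereas \citet{SA} argued that the discrete deterministic MG cannot be chaotic. We know of no earlier determination of the exact threshold, nor of a proof that chaos lies beyond it.

The question matters for the interpretation of the model. Excess volatility in the sense of \citet{Shiller} is price movement that information does not account for. A market that responds strongly but reproducibly to its news differs from one whose movements cannot be inferred from the news at all.

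To decide between the two, one must separate the fluctuations generated by learning from those injected by the agents' coin tosses. The calculation behind \eqref{old} discards the coin tosses, and so do we. We keep the binary strategies, the random arrival of news and the round-by-round updating. For $\alpha<\alpha_c$ and $N\to\infty$ we prove the following.
\begin{enumerate}
\item The equilibrium is locally attracting for $\Gamma<\Gamma_c=4/[1-Q(\alpha)]$ and repelling for $\Gamma>\Gamma_c$ (Theorem~\ref{T1}).
\item For every $\Gamma>\Gamma_c$ there is a stationary state with positive volatility, and it is chaotic. Two nearly identical markets that receive the same news separate exponentially fast and end up uncorrelated (Theorem~\ref{T2}).
\item The volatility converges to zero for $\Gamma\le\Gamma_c$, and the market converges to a chaotic state for $\Gamma>\Gamma_c$, in two regimes (Theorem~\ref{T3}). One is a neighborhood of the whole critical line, with a thermal start near equilibrium. The other is bounded $\Gamma$ and small $\alpha$, with zero initial scores.
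\end{enumerate}

The cause of the chaos is the efficiency of the market. We represent the dependence of the price on past news by a branching process that runs backward in time. A particle dies with probability equal to the predictable share of the price, and this share vanishes in a stationary state. It has two or more children with positive probability, because learning is nonlinear. The process is therefore supercritical.

Several ingredients are borrowed. The one-market diffusion of Section~\ref{sec:ctl} is that of \citet{MC01} without the coin tosses. Related diffusion limits are known for stochastic gradient descent \citep{Paquette}, and our derivation rests on state evolution \citep{CCM,Han}. The static equations are of the type studied by \citet{ST}. Detecting chaos through the correlation of two copies goes back to the theory of neural networks \citep{SCS,Poole}, and our offspring law is the spectral sample of noise sensitivity theory \citep{BKS}.

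We first define the model and locate the threshold. We then pass to continuous time, prove chaos, and study the approach to the stationary state.

\section{The model}

Agent $i$ has two strategies $\omega_i^\mu\pm\xi_i^\mu$, $\mu=1,\dots,P$. Their $2NP$ entries are independent uniform signs. The news items $\mu(t)$ are independent and uniform. The agent stakes fractions $(1\pm m_i)/2$ on her strategies, where $m_i=\tanh(\Gamma\Delta_i)$ and $\Delta_i$ is her score difference. The excess demand, which plays the role of the price change, and the scores obey
\begin{equation}\label{game}
A(t)=\sum_{i=1}^N\bigl[\omega_i^{\mu(t)}+\xi_i^{\mu(t)}m_i(t)\bigr],\qquad
\Delta_i(t+1)=\Delta_i(t)-\frac{\xi_i^{\mu(t)}A(t)}N .
\end{equation}
This is the game of \citet{MC00} with naive agents, except that each random choice of strategy is replaced by its mean.

Put $X_{i\mu}=\xi_i^\mu/\sqrt N$ and $w_\mu=\sum_i\omega_i^\mu/\sqrt N$. Scores that start from zero remain in the range of $X$. We consider only such states and write $y=\Gamma\Delta=Xb$ with $b\in\mathbb R^P$. Let $D(y)=1-\tanh^2y$ and
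\[
F(b)=\sum_i\log\cosh y_i+w\cdot b,\qquad q(b)=\frac1N\sum_i\tanh^2y_i,
\]
\[
g=\nabla F=w+X^{\top}\tanh y,\qquad J=\nabla^2F=X^{\top}\diag(D(y))X .
\]
With $\mu=\mu(t)$ and $e_\mu$ the corresponding unit vector, \eqref{game} becomes
\begin{equation}\label{cd}
A(t)=\sqrt N\,g_\mu(b(t)),\qquad b(t+1)=b(t)-\Gamma g_\mu(b(t))\,e_\mu .
\end{equation}
An \emph{equilibrium} is a zero of $g$. There the excess demand vanishes whatever the news.

Throughout, $Z$ is a standard Gaussian variable and $P/N\to\alpha\in(0,\alpha_c)$, where
\begin{equation}\label{ac}
\alpha_c=\max_{m:\mathbb R\to[-1,1]}\frac{(\E Zm(Z))^2}{1+\E m(Z)^2}=0.3374\ldots
\end{equation}
A \emph{start} is either $b(0)=0$, or a sample from the Gibbs measure $\pi_{T_0}\propto e^{-F/T_0}$ with fixed $T_0>0$.\footnote{By Lemma~\ref{geom} this measure exists with probability tending to one. Otherwise put $b(0)=0$.} For small $T_0$ the latter is a random perturbation of the equilibrium, of size $\sqrt{T_0}$ per coordinate.

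Consider an observer who knows the strategies, $b(0)$, and all the news in rounds $\eps P/\Gamma$ to $t$. Let $\hat A_\eps(t)$ be her conditional expectation of $A(t)$. For $\eps=0$ she knows $A(t)$ exactly. With $t=\lfloor\tau P/\Gamma\rfloor$ define
\begin{equation}\label{obs}
v(\tau)=\lim_{N\to\infty}\frac{\E A(t)^2}N,\qquad
\bar q(\tau)=\lim_{N\to\infty}\E q(b(t)),\qquad
R_\eps(\tau)=\lim_{N\to\infty}\frac{\E\hat A_\eps(t)^2}{\E A(t)^2}\quad(\tau>\eps).
\end{equation}
The limits exist by Proposition~\ref{limit}. Here $v$ is the volatility per agent, usually written $\sigma^2/N$, and $R_\eps\in[0,1]$ is the share of it that the observer explains. Let $A'$ belong to a copy of the market in which the news before round $\eps P/\Gamma$ is redrawn. Then $\E\hat A_\eps^2=\E AA'$, so $R_\eps$ is also the correlation between the two copies.

Positive constants $c,C$ may depend on $\alpha$, $\Gamma$ and the start unless we say otherwise. They never depend on $N$, time or $\eps$. The sign $\asymp$ means equality up to such constants, and ``w.h.p.'' means with probability tending to one over the disorder $(X,w)$.

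\section{The equilibrium and the critical learning rate}

For $s,\gamma>0$ let $y$ solve $\tanh y+\gamma y=sZ$, and put $m=\tanh y$. We shall see that the equations
\begin{equation}\label{fp}
\E Zm=\alpha s,\qquad 1+\E m^2=\alpha s^2
\end{equation}
have exactly one solution. Define\footnote{The function $Q$ used by \citet{MC00} is that of a clipped Gaussian, which differs from ours. Both are $O(\alpha)$ for small $\alpha$. There \eqref{old} lies below $4$, while $\Gamma_c$ lies above.}
\[
Q(\alpha)=\E m^2,\qquad \Gamma_c(\alpha)=\frac4{1-Q(\alpha)} .
\]

\begin{theorem}\label{T1}
Let $0<\alpha<\alpha_c$. W.h.p.\ there is a unique equilibrium $b^*$, and $q(b^*)\to Q$ in probability. For $\Gamma\ne\Gamma_c$ there is $\delta>0$ such that w.h.p.\ the following holds for all $b(0)\ne b^*$ in $U=\{F\le F(b^*)+\delta N\}$.
\begin{enumerate}
\item[(a)] If $\Gamma<\Gamma_c$, the market stays in $U$, and $\E A(t)^2\le CNe^{-ct/P}$ for all $t$, the average being over the news.
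\item[(b)] If $\Gamma>\Gamma_c$, every round with $b(t)\in U$ and $A(t)\neq0$ increases $F$, and the market almost surely leaves $U$.
\end{enumerate}
\end{theorem}

The proof compares the true, \emph{binary} ensemble with the \emph{Gaussian} ensemble, in which the entries of $\sqrt NX$ and of $w$ are independent $N(0,1/2)$.

\subsection{Convexity}

Let $B(r)=\{b:|b|\le r\sqrt N\}$.

\begin{lemma}\label{geom}
In both ensembles, w.h.p.:
\begin{enumerate}
\item[(i)] $\|X\|_{\rm op}^2\le2$ and $|w|^2\le P$, so that $|g|\le3\sqrt N$ and $0\le J\le2$;
\item[(ii)] $J\ge\lambda(r)>0$ on $B(r)$, for every $r$;
\item[(iii)] $F(b)\ge c\sqrt N|b|-CN$ for all $b$.
\end{enumerate}
In the Gaussian ensemble the constants can be chosen independent of $\alpha\le\alpha_c/2$.
\end{lemma}

\begin{proof}
Part (i) holds because $\|X\|_{\rm op}^2\to(1+\sqrt\alpha)^2/2$ and $|w|^2/P\to1/2$.

An $n\times P$ matrix with $n\ge2P$ and i.i.d.\ centered sub-Gaussian entries of variance $1/2$ has least singular value at least $c\sqrt n$, except with probability $e^{-cn}$ \citep{RV}. By a union bound, for a small fixed $\delta$, every set of at least $(1-\delta)N$ rows of $X$ has least singular value at least $c$. On $B(r)$ at least that many agents have $|y_i|\le r\sqrt{2/\delta}$. This gives (ii).

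In the Gaussian ensemble, $\sum_i|y_i|+w\cdot b=\max_u u^{\top}Gb/\sqrt{2N}$. Here $G$ is a standard Gaussian matrix with $N+1$ rows, and $u$ ranges over $[-1,1]^N\times\{\sqrt N\}$. Gordon's inequality \citep[see][]{TOH} says that, for independent standard Gaussian vectors $\zeta,\zeta'$,
\[
\Pr\Bigl\{\min_{|b|=1}\max_uu^{\top}Gb<x\Bigr\}\le
2\Pr\Bigl\{\min_{|b|=1}\max_u\,(\zeta\cdot u+|u|\,\zeta'\cdot b)\le x\Bigr\}.
\]
Take $u_i=m(\zeta_i)$, where $m$ attains \eqref{ac} and $\E Zm>0$. The second min-max is then at least $N[\E Zm-\sqrt{\alpha(1+\E m^2)}-o(1)]\ge cN$. Since $\log\cosh y\ge|y|-\log2$, this gives (iii). The binary case of (iii) is proved in Section~\ref{sec:bin} and is not used before.
\end{proof}

It is convenient to make $F$ uniformly convex. Fix a large $r$ and let $\tilde F=F+N\Psi(|b|^2/N)$, where $\Psi$ is smooth and convex, vanishes on $[0,r^2]$, and has slope one beyond $r^2+1$. A tilde marks objects built from $\tilde F$. Then, everywhere,
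\begin{equation}\label{conv}
0<\lambda\le\tilde J\le\Lambda,\qquad\|\tilde J(b)-\tilde J(b')\|_{\rm F}\le C|b-b'|,
\end{equation}
where $\|\cdot\|_{\rm F}$ is the Frobenius norm.

We shall use the following standard consequences \citep{BGL}. For a random vector in $\mathbb R^P$ write $\|u\|^2=\E|u|^2/P$, the disorder being fixed. Let $b,\hat b$ solve $db=-\tilde g\,d\tau+\sqrt{2T}\,dW$ with the same Brownian motion and with deterministic temperatures $T(\tau),\hat T(\tau)$. Then
\begin{equation}\label{contr}
\frac d{d\tau}\|b-\hat b\|^2\le-2\lambda\|b-\hat b\|^2+2\bigl(\sqrt T-\sqrt{\hat T}\bigr)^2 .
\end{equation}
In particular $\tilde\pi_T$ and $\tilde\pi_{\hat T}$ can be coupled within distance $|\sqrt T-\sqrt{\hat T}|/\sqrt\lambda$, where $\tilde\pi_0$ is the point mass at $b^*$. The measure $\tilde\pi_T$ satisfies the Poincar\'e, logarithmic Sobolev and Talagrand inequalities with constant $T/\lambda$. The law of the diffusion, started at a point or from $\tilde\pi_{T_0}$, satisfies the Poincar\'e inequality with constant $\max(T_0,\sup T)/\lambda$. Writing $\avg\cdot_T$ for averages under $\tilde\pi_T$, integration by parts gives
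\begin{equation}\label{ibp}
\avg{\tilde g}_T=0,\qquad\avg{b\cdot\tilde g}_T=PT,\qquad\avg{|\tilde g|^2}_T=T\avg{\tr\tilde J}_T .
\end{equation}

The modification does not affect the Gibbs states. Indeed $b\cdot\tilde g\ge\tilde F\ge F$ by convexity. So (iii) and \eqref{ibp} give $\avg{|b|}_T\le C(1+\alpha T)\sqrt N$, with $C$ independent of $r$, while $\Var|b|=O(1)$. For large $r$ the ball $B(r)$ therefore has $\tilde\pi_T$-measure $1-o(1)$. The same holds for $\pi_T$, since (iii) and $F\le3\sqrt N|b|$ give $\pi_T(B(r)^c)\le e^{(C-cr/2)N/T}(6/c)^P$. Thus the two measures differ by $o(1)$ in total variation.

\subsection{Gibbs states at low temperature}

The next lemma identifies $Q$. It also shows that small fluctuations strengthen the agents' preferences, which will make the transition continuous.

\begin{lemma}\label{cavity}
Equations \eqref{fp} have exactly one positive solution. In the Gaussian ensemble $q(b^*)\to Q$ in probability, and for each small fixed $T>0$, w.h.p.,
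\[
|\avg q_T-Q-\kappa T|\le CT^2 .
\]
Here $C$ is independent of $T$, and $\kappa\ge\alpha/10$ is given by \eqref{kappa}.
\end{lemma}

\begin{proof}
\emph{Cavity equations.} Fix $T\le1$ and define $s,\gamma$ by
\[
\frac T\gamma=\frac{\avg{|b-\avg b|^2}}{2N},\qquad\frac s\gamma=\frac{|\avg b|}{\sqrt{2N}} .
\]
The covariance of $b$ lies between $T/\Lambda$ and $T/\lambda$. Hence $c\le\gamma\le C$ and $s\le C$, uniformly in $T$.

Delete two agents $i,j$ from $\tilde F$. W.h.p.\ it remains uniformly convex, by the proof of Lemma~\ref{geom}. The deleted terms have bounded gradient, so the Gibbs measure moves by $O(1)$ in Wasserstein distance, and $s,\gamma$ move by $o(1)$. Let $b^1,b^2$ be independent samples from the new measure, and $\bar b$ its mean. By the Poincar\'e inequality, the Gram matrix of $\bar b$, $b^1-\bar b$, $b^2-\bar b$ is
\[
2N\diag(s^2/\gamma^2,\,T/\gamma,\,T/\gamma)+o(N)
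\]
in probability. The rows $X_i,X_j$ are Gaussian and independent of these vectors. Taking second moments of averages of bounded Lipschitz test functions, we find that under the new measure $y_i,y_j$ are asymptotically independent Gaussians, with variance $T/\gamma$ and means $sZ_i/\gamma$, $sZ_j/\gamma$. Here $Z_i,Z_j$ are the standardized projections of the two rows on $\bar b$.

Restoring the deleted terms gives $y_i$ the limiting density
\begin{equation}\label{site}
\propto\exp\bigl\{-(\log\cosh y+\gamma y^2/2-sZ_iy)/T\bigr\}.
\end{equation}
Write $[\,\cdot\,]$ for averages under \eqref{site}, and $m=[\tanh y]$. Since $Z_i,Z_j$ are independent of each other and of the remaining system, averages over agents are asymptotic to expectations over $Z$. Observables of linear growth are covered by truncation, because $\avg{|y|^2}\le CN$.

By \eqref{ibp}, $\sum_i\Cov(y_i,\tanh y_i)=PT+o(N)$. Under \eqref{site} this covariance equals $(T/s)\,\partial m/\partial Z$. Hence $\E Zm=\alpha s+o(1)$.

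Next, $\avg b\cdot\avg{\tilde g}=0$ gives $\sum_i\avg{y_i}\avg{\tanh y_i}=-w\cdot\avg b+o(N)$. The Jacobian of $w\mapsto\avg b$ is $-\Cov(b)/T$, which has bounded norm. Gaussian integration by parts shows that $w\cdot\avg b+\tr\Cov(b)/(2T)$ has mean square $O(N)$. Therefore $\gamma\,\E\bigl(m[y]\bigr)=1+o(1)$. As $\gamma[y]=sZ-m$, we obtain $1+\E m^2=\alpha s^2+o(1)$.

So $(s,\gamma)$ is within $o(1)$ of a solution of \eqref{fp} with $m=[\tanh y]$, and $\avg q_T=\E[\tanh^2y]+o(1)$.

\emph{Zero temperature.} As $T\to0$ these solutions accumulate at solutions of \eqref{fp} itself, which proves existence. For uniqueness, let $I'=\operatorname{artanh}$ and minimize the strictly convex functional $\E I(m)$ under the convex constraint $\sqrt{\alpha(1+\E m^2)}\le\E Zm$. Any solution of \eqref{fp} satisfies the Lagrange conditions of this problem, with multiplier $s/\gamma$. This determines $m$, and then $s$ and $\gamma$. Since $|\avg q_T-q(b^*)|\le C\sqrt T$, we also get $q(b^*)\to Q$.

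\emph{First order in $T$.} From now on $y,m$ and $D=1-m^2$ refer to the solution at $T=0$, and a dot denotes the coefficient of $T$. Laplace's method, whose $O(T^2)$ error is uniform in $Z$, gives
\[
\dot m=\frac D{D+\gamma}\,u,\qquad u=Z\dot s-y\dot\gamma-\ell,\qquad\ell=\frac{\gamma m}{D+\gamma}.
\]
It also shows that $\tanh y$ has variance $TD^2/(D+\gamma)+O(T^2)$ under \eqref{site}. Introduce the inner product $(f_1,f_2)=\E\{f_1f_2D/(D+\gamma)\}$. By the first equation in \eqref{fp}, $(1,1)=\alpha$. Let $M=(m,m)$, and let $\perp$ denote the component orthogonal to $y$.

The linearized equations are $(Z,u)=\alpha\dot s$ and $(m,u)=\alpha s\dot s$. Because $sZ=m+\gamma y$, they imply $(y,u)=0$, so $u=(\dot s/s)m_\perp-\ell_\perp$. Hence
\[
\frac{\dot s}s=-\frac{(m_\perp,\ell)}{1+Q-(m_\perp,m_\perp)} .
\]
The denominator is positive since $M\le\alpha$. The same calculation with $\ell=0$ shows that the Jacobian of \eqref{fp} is invertible, which justifies the expansion. The coefficient of $T$ in $\E[\tanh^2y]$ is $(1,D)+2\alpha s\dot s$, that is,
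\begin{equation}\label{kappa}
\kappa=\alpha-M-\frac{2(1+Q)(m_\perp,\ell)}{1+Q-(m_\perp,m_\perp)} .
\end{equation}

\emph{The sign.} We have $dm=sD\,dZ/(D+\gamma)$. So under the weight of our inner product, $m$ has a density on $(-1,1)$ proportional to $e^{-Z(m)^2/2}$. This density is even and decreases in $|m|$, so it is a mixture of uniform densities on intervals $(-a,a)$. On such an interval the mean of $m^2$ is at most $1/3$. The ratio of the means of $y^2=\operatorname{artanh}^2m$ and $m^2$ increases with $a$ and equals $\pi^2/4$ at $a=1$. Thus $M\le\alpha/3<0.113$ and $(y,y)\le\pi^2M/4$. Since $(m,y)\ge M$, it follows that $(m_\perp,m_\perp)\le(1-4/\pi^2)M\le0.6M$. Finally $|\ell|\le|m|$, so
\[
\kappa\ge\alpha-M-\frac{2\sqrt{0.6}\,M}{1-0.6M}\ge\alpha-2.7M\ge\frac\alpha{10}.\qedhere
\]
\end{proof}

\subsection{Binary strategies}\label{sec:bin}

We use a special case of the state evolution theorem of \citet[Section 3]{Han}. It is stated there conditionally on the variables $\vartheta_\mu$ below, and the law of large numbers removes the conditioning.

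\medskip\noindent\textbf{State evolution.} \emph{Let $\sqrt NX$ have i.i.d.\ centered sub-Gaussian entries of variance $1/2$. Let $\vartheta_\mu$ be i.i.d.\ sub-Gaussian vectors independent of $X$. Consider finitely many steps of
\[
b^k_\mu=\phi_k(z^0_\mu,\dots,z^{k-1}_\mu;\vartheta_\mu),\qquad y^k=Xb^k,\qquad z^k=X^{\top}\tanh y^k,
\]
where $\phi_k$ is affine in $z$, with bounded coefficients and a constant term that is $O(1+|\vartheta|)$. Then empirical second moments of $(b^k_\mu,z^k_\mu,\vartheta_\mu)_k$, and empirical averages of Lipschitz functions of $y_i^k$, converge in probability to those of the scalar system $b^k=\phi_k(z^0,\dots,z^{k-1};\vartheta)$, $m^k=\tanh y^k$,
\begin{equation}\label{se}
y^k=U^k+\frac\alpha2\sum_{l<k}\E\Bigl[\frac{\partial b^k}{\partial Y^l}\Bigr]m^l,\qquad
z^k=Y^k+\frac12\sum_{l\le k}\E\Bigl[\frac{\partial m^k}{\partial U^l}\Bigr]b^l .
\end{equation}
Here $U,Y$ are centered Gaussian and independent of $\vartheta$, with $\E U^kU^l=\frac\alpha2\E b^kb^l$ and $\E Y^kY^l=\frac12\E m^km^l$.}
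\medskip

In the binary ensemble $w$ is not independent of $X$. Given $X$, however, its coordinates are independent normalized sums of about $N/2$ signs. A quantile coupling yields an $N(0,I/2)$ vector, independent of $X$, at mean square distance $o(N)$ from $w$. We make this replacement whenever we apply state evolution, and include $w_\mu$ in $\vartheta_\mu$.

\begin{proof}[Proof of Theorem~\ref{T1}]
Iterate $b^{k+1}=b^k-g(b^k)/2$ from zero. In the Gaussian ensemble the iterates stay in $\{F\le0\}$, which lies in a ball $B(r_0)$, and converge geometrically to $b^*$. The limits of $|b^k|^2/N$, $|g(b^k)|^2/N$ and $q(b^k)$ are the same in the binary ensemble. There too, for large $k$, the point $b^k\in B(r_0+1)$ has a gradient smaller than any given multiple of $\sqrt N$. By Lemma~\ref{geom}(ii), $F$ has a unique critical point $b^*$, within $C|g(b^k)|$ of $b^k$. Hence $q(b^*)\to Q$. Strong convexity on $\{|b-b^*|\le\sqrt N\}$ and convexity outside give Lemma~\ref{geom}(iii).

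Let $b^{(\mu)}$ minimize $F$ on $\{b_\mu=0\}$, with $b^{(\mu)}=0$ if there is no unique minimizer. It is independent of the strategy entries for the news $\mu$. By Hoeffding's inequality, w.h.p.\ for all $\mu$,
\[
|g_\mu(b^{(\mu)})|\le\log N,\qquad\bigl|J_{\mu\mu}(b^{(\mu)})-\tfrac12[1-q(b^{(\mu)})]\bigr|\le N^{-1/2}\log N .
\]
The other components of $g(b^{(\mu)})$ vanish and $F(b^{(\mu)})\le0$, so $|b^{(\mu)}-b^*|\le C\log N$. Both $J_{\mu\mu}$ and $q$ are $C/\sqrt N$-Lipschitz. Therefore, uniformly in $\mu$ and $b$,
\[
|J_{\mu\mu}(b)-2/\Gamma_c|\le C|b-b^*|/\sqrt N+o(1).
\]

If $b(t)\in U$, both $b(t)$ and $b(t+1)$ are within $C\sqrt{\delta N}$ of $b^*$. Taylor's formula applied to \eqref{cd} gives
\[
F(b(t+1))-F(b(t))=-\frac{\Gamma A(t)^2}N\Bigl[1-\frac\Gamma{\Gamma_c}+O(\sqrt\delta)+o(1)\Bigr].
\]
For small $\delta$ the bracket has the sign of $\Gamma_c-\Gamma$ and is bounded away from zero. Given $b(t)\in U$, the mean of $A(t)^2/N$ is $|g|^2/P\asymp[F-F(b^*)]/P$. In case (a) the mean of $F-F(b^*)$ therefore contracts by a factor $1-c/P$ per round. In case (b), $F$ never decreases in $U$, and its mean increment is at least $c[F(b(0))-F(b^*)]/P$. So the exit time has finite mean.
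\end{proof}

\section{The continuum time limit}\label{sec:ctl}

Fix Gaussian disorder. Consider two diffusions with a common start, equal to $0$ or drawn from $\tilde\pi_{T_0}$:
\begin{equation}\label{sde}
db=-\tilde g(b)\,d\tau+\sqrt{\Gamma V}\,dW,\qquad db'=-\tilde g(b')\,d\tau+\sqrt{\Gamma V}\,dW',\qquad V(\tau)=\|\tilde g(b)\|^2 .
\end{equation}
The Brownian motions satisfy $dW_\mu dW'_\nu=\rho(\tau)\delta_{\mu\nu}d\tau$, where
\begin{equation}\label{rho}
\rho(\tau)=0\quad(\tau<\eps),\qquad\rho(\tau)=\frac{\E\,\tilde g(b)\cdot\tilde g(b')}{PV}\quad(\tau\ge\eps).
\end{equation}
Equivalently, $b+b'$ and $b-b'$ are driven by independent Brownian motions. The amplitudes are $\sqrt{\Gamma(\|\tilde g(b)\|^2+\|\tilde g(b')\|^2)}$ before time $\eps$, and $\sqrt\Gamma\,\|\tilde g(b)\pm\tilde g(b')\|$ afterward. These are Lipschitz in $\|\cdot\|$. So the system has a unique solution, and the usual Gronwall estimates hold on bounded time intervals with constants independent of $N$.

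\begin{proposition}\label{limit}
For every $\Gamma>0$ and every start, the limits \eqref{obs} exist and are continuous in $\tau$, and $v>0$. If $r$ is large enough, then $V\to v$, $\E q(b)\to\bar q$ and, after time $\eps$, $\rho\to R_\eps$. The convergence is in probability and is uniform on bounded time intervals. At each time, $b\in B(r)$ with probability $1-O(1/N)$.
\end{proposition}

\begin{proof}
\emph{Confinement.} Put $n(\tau)^2=\E|b|^2/N$. As long as $n\le r-1$, $V$ is bounded, so $\Var|b|=O(1)$ by the Poincar\'e inequality. Then $\Pr\{b\notin B(r)\}=O(1/N)$ and $\E|\tilde g-g|^2=O(1)$. It\^o's formula and Lemma~\ref{geom} give
\[
\frac{d(n^2)}{d\tau}=\frac{-2\E\,b\cdot\tilde g+\Gamma\E|\tilde g|^2}N\le-2cn+2C+9\Gamma+o(1),
\]
with $c,C$ independent of $r$. So $n$ never exceeds a bound $r_1$ independent of $r$, and we take $r>r_1+1$. By Gronwall's lemma we may then replace $\tilde g$ by $g$ in \eqref{sde} and \eqref{rho}, at a cost $o(1)$.

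\emph{Discretizing the game.} Suppose first that $b(0)=0$. Let each news item arrive at the times of a Poisson process of rate $1/\Gamma$. The two copies use independent processes before time $\eps$ and the same ones afterward. This changes the numbers of rounds by $O(\sqrt P)$. The effect is negligible, because $k$ rounds move $b$ by $O(k+k^2/P)$ in mean square.

The resulting process has drift $-g$, and its martingale part has variance $\Gamma|g|^2$ per unit time. Since $g$ is Lipschitz, its Euler scheme with step $\delta$ has error $O(\sqrt\delta)$ in $\|\cdot\|$. We may replace each Poisson increment by a Bernoulli variable of the same mean, coupled to it with mean square error $O(\delta^2)$. The scheme becomes
\begin{equation}\label{euler}
b^{k+1}_\mu=b^k_\mu-\delta g^k_\mu-\nu^k_\mu,\qquad g^k=w+z^k,\qquad\nu^k_\mu=\zeta^k_\mu g^k_\mu .
\end{equation}
The $\zeta^k_\mu$ are independent, bounded and centered, with variance $\delta(\Gamma-\delta)$. The second copy uses independent variables for $k\delta<\eps$ and the same ones afterward. State evolution applies to the two copies, interleaved.

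\emph{Replacing the noise.} In the scalar system, $\zeta^k$ is centered and independent of $Y$, $w$ and the earlier $\zeta$'s. Hence $\nu^k$ is uncorrelated with $Y$, $w$ and the earlier $\nu$'s of both copies, and $\E\,\partial\nu^k/\partial Y^l=0$. By \eqref{se} and \eqref{euler}, each $b^k$ and $g^k$ is a deterministic linear combination of these variables.

Replace the pair $(\nu^k,\nu'^k)$ by a fresh Gaussian pair with the same covariance. By induction on $k$, no second moment and no mean derivative in \eqref{se} changes, and neither does the law of the $y^k$. The new scalar system is the state evolution of \eqref{euler} with Gaussian disorder and additive Gaussian noise. The covariance of that noise is $\delta(\Gamma-\delta)$ times the limiting matrix of second moments of $(g^k,g'^k)$, with the off-diagonal entry removed for $k\delta<\eps$.

Up to errors $O(\delta)+o(1)$ in the amplitudes, this is the Euler scheme of \eqref{sde}. Letting $N\to\infty$ and then $\delta\to0$ proves that the limits exist and agree. Atypical disorder does not contribute, since $|g|^2/P\le C(|w|^2/P+\|X\|_{\rm op}^2)$ is uniformly integrable. Continuity and uniformity follow from $\|b(\tau)-b(\tau')\|^2\le C|\tau-\tau'|$. Positivity of $v$ follows from \eqref{energy} below.

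\emph{Gibbs starts.} Run the diffusion at constant temperature $T_0$ from zero for a time $\tau_0$. In either ensemble it is confined as above, and by \eqref{contr} it ends within $Ce^{-\lambda\tau_0}$ of a sample from $\tilde\pi_{T_0}$. Place its Euler steps in front of \eqref{euler}, repeat the argument, and let $\tau_0\to\infty$.
\end{proof}

Taking $\tau=0$ shows that $q_T=\lim\avg q_T$ exists. It is continuous in $T\ge0$ by \eqref{contr}, and $q_0=Q$.

From now on we study \eqref{sde} and drop the tildes. We fix a sequence of Gaussian disorders along which the required limits and high probability estimates hold. We also enlarge $r$ so that it confines every Gibbs measure whose mean energy is at most that of the diffusion. This is possible by Lemma~\ref{geom}(iii), because that energy is at most $(3r_1+1)N$.

Let $\mathcal E=[\E F(b)-F(b^*)]/P$. Since $|X_i|^2\to\alpha/2$ uniformly in $i$, we have $\tr J/P=(1-q)/2+o(1)$ on $B(r)$. It\^o's formula and \eqref{conv} give
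\begin{equation}\label{energy}
\dot{\mathcal E}=V\theta,\qquad 2\lambda\mathcal E\le V\le2\Lambda\mathcal E,\qquad
\theta:=\frac{\Gamma\,\E\tr J}{2P}-1=\frac\Gamma4(1-\E q)-1+o(1).
\end{equation}
For every start $V(0)\ge c$, by \eqref{ibp} or because $|w|^2/P\to1/2$. As $\theta\ge-1$, it follows that $V(\tau)\ge ce^{-2\Lambda\tau}$. In the Gibbs state at temperature $T$, the limit of $\theta$ is
\[
f(T)=\frac\Gamma4(1-q_T)-1,\qquad\text{with}\qquad f(0)=\frac\Gamma{\Gamma_c}-1 .
\]

\section{Chaos above the critical learning rate}

\begin{theorem}\label{T2}
Let $0<\alpha<\alpha_c$ and $\Gamma>\Gamma_c(\alpha)$.
\begin{enumerate}
\item[(a)] For every start, $0<\inf v\le\sup v<\infty$.
\item[(b)] There is $T>0$ such that the start $\pi_T$ is stationary: $v\equiv2T/\Gamma$ and $\bar q\equiv1-4/\Gamma$.
\item[(c)] Take the start in (b), or any start for which $v(\tau)$ converges. Then $\bar q(\tau)\to1-4/\Gamma$, and
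\[
\lim_{\tau\to\infty}R_\eps(\tau)=0\qquad\text{for every }\eps\in(0,1).
\]
More precisely, for each $x_0\in(0,1)$ there are $c,C>0$ such that, for all $\eps\in(0,1)$ and $\tau\ge1$,
\begin{equation}\label{chaos}
\min\{c\,\eps e^{c\tau},\,1-x_0\}\le1-R_\eps(\tau)\le C\eps e^{C\tau}.
\end{equation}
\end{enumerate}
\end{theorem}

Thus the observer's forecast is useful for a number of rounds of order $P\log(1/\eps)$, and no longer.

\subsection{Stationary states}

\begin{proof}[Proof of (a) and (b)]
Lemma~\ref{geom}(i) gives $v\le9/\alpha$. Since $\|b-b^*\|^2\le2\mathcal E/\lambda$, we have $\theta\ge f(0)-C\sqrt{\mathcal E}-o(1)$. So $\mathcal E$ increases whenever it is below a fixed positive level. This proves (a).

By \eqref{ibp}, the value of $\Gamma\|g\|^2/2$ under $\pi_T$ tends to $T[1+f(T)]$. This is at most $9\Gamma/(2\alpha)$, so $f(5\Gamma/\alpha)<0$. As $f(0)>0$, the function $f$ has a positive zero $T$. Let $\hat b$ be the stationary diffusion at this temperature, with the same start and noise as $b$. Then $|\sqrt{\Gamma V/2}-\sqrt T|\le C\|b-\hat b\|+o(1)$. By \eqref{contr} and Gronwall's lemma, $\|b-\hat b\|\to0$ on bounded time intervals. This proves (b).
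\end{proof}

\subsection{A branching process}

By (a), we may assume that $c\le V\le C$. Since $V$ is deterministic, $g(b(\tau))$ is a square integrable functional of $b(0)$ and $W$. Conditionally on $b(0)$, expand it in iterated It\^o integrals, with kernels $\varphi_n(s_1,\dots,s_n)$ for $0<s_1<\dots<s_n<\tau$ and $n\ge0$. By the It\^o isometry, the weights $\E|\varphi_n|^2/(PV(\tau))$ define the law of a random finite set $\Sigma_\tau\subset[0,\tau]$. The vector $g(b'(\tau))$ is the same functional of $b(0)$ and $W'$. So \eqref{rho} becomes
\begin{equation}\label{branch}
\rho(\tau)=\E\prod_{s\in\Sigma_\tau}\rho(s)\qquad(\tau\ge\eps).
\end{equation}
This is the extinction equation of a branching process in which a particle at time $\tau$ has children at the times in $\Sigma_\tau$. We need three probabilities:
\[
p_0=\Pr\{\Sigma_\tau=\emptyset\},\qquad p_{\rm far}=\Pr\{\Sigma_\tau\not\subset[\tau-L,\tau]\},\qquad p_2=\Pr\{\#\Sigma_\tau\ge2\}.
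\]

\begin{lemma}\label{offspring}
Under the assumptions of Theorem~\ref{T2}(c), $\limsup_Np_0\to0$ as $\tau\to\infty$. For fixed $\tau\ge2$ and large $N$, $p_{\rm far}\le Ce^{-2\lambda L}$ and $p_2\ge c_2$, where $c_2>0$ does not depend on $\tau$.
\end{lemma}

\begin{proof}
\emph{No children.} Let $T=\Gamma v(\infty)/2$. Let $\hat b$ be the stationary diffusion at temperature $T$, driven by $W$ and started independently of $b(0)$. By \eqref{contr},
\begin{equation}\label{merge}
\lim_{\tau\to\infty}\limsup_{N\to\infty}\|b-\hat b\|=0 .
\end{equation}
By \eqref{ibp}, $\E[g(\hat b)\mid b(0)]=0$. Hence $Vp_0=\|\E[g(b)\mid b(0)]\|^2\le\Lambda^2\|b-\hat b\|^2$, which proves the first claim.

\emph{Distant children.} Write $J_s=J(b(s))$, and let $M_{s,\tau}$ solve $\partial_\tau M=-J_\tau M$ with $M_{s,s}=I$. Its norm is at most $e^{-\lambda(\tau-s)}$. The Malliavin derivative of $g(b(\tau))$ at time $s$ is $\sqrt{\Gamma V(s)}\,J_\tau M_{s,\tau}$. Its mean squared Frobenius norm, divided by $PV(\tau)$, is the intensity of $\Sigma_\tau$ at $s$ \citep[Chapter 1]{Nualart}. So the intensity is at most $Ce^{-2\lambda(\tau-s)}$, which bounds $p_{\rm far}$.

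\emph{Two or more children.} Let $G_s$ be the conditional mean of $J_\tau M_{s,\tau}$ given the past at time $s$. By the Clark--Ocone formula,
\[
g(b(\tau))=\E[g(b(\tau))\mid b(0)]+\int_0^\tau\sqrt{\Gamma V(s)}\,G_s\,dW_s .
\]
The term with $n=1$ is obtained by replacing $G_s$ with $\E[G_s\mid b(0)]$. Therefore
\[
PV(\tau)\,p_2=\int_0^\tau\Gamma V(s)\,\E\bigl\|G_s-\E[G_s\mid b(0)]\bigr\|_{\rm F}^2\,ds .
\]
By \eqref{conv}, $\E\|G_s-J_s\|_{\rm F}^2\le CN(\tau-s)$ when $\tau-s\le1$. Restricting the integral to a short interval before $\tau$, we see that it is enough to prove
\begin{equation}\label{varJ}
\E\bigl\|J_s-\E[J_s\mid b(0)]\bigr\|_{\rm F}^2\ge cN\qquad(s\ge1).
\end{equation}

Theorem 2.1 of \citet{EK}, applied to the kernel $x^2$, says that the matrix with entries $(X_i\cdot X_j)^2$ differs from $\frac{\alpha^2}4(I+\mathbf 1\mathbf 1^{\top}/P)$ by $o(1)$ in operator norm, in probability. So w.h.p., for all $a\in\mathbb R^N$,
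\[
\|X^{\top}\diag(a)X\|_{\rm F}^2=\sum_{i,j}a_ia_j(X_i\cdot X_j)^2\ge\frac{\alpha^2}8|a|^2 .
\]
The Hessian of the term containing $\Psi$ has mean squared Frobenius norm $O(1)$. It remains to show that $\E(D(y_i(s))-a_i)^2\ge c$ for a uniformly random agent $i$ and any $a_i$ determined by $b(0)$.

For small $\delta$, the increment $y_i(s)-y_i(s-\delta)$ is the sum of two terms. One is Gaussian, independent of the past at time $s-\delta$, with variance at least $c\delta$. The other has mean square at most $C\delta^2$, so it exceeds $\delta^{3/4}$ with probability at most $C\delta^{1/2}$. Hence $y_i(s)$ falls in any interval of length $\delta^{3/4}$, chosen as a function of $i$ and $b(0)$, with probability at most $C\delta^{1/4}$. Fix $\delta$ so that this is at most $1/8$. Since $\E y_i(s)^2\le C$, we can fix $Y$ with $\Pr\{|y_i(s)|>Y\}\le1/4$.

The function $D$ is strictly monotone on each half-line. So there is $c>0$ such that, for every $a$, the set $\{|y|\le Y:|D(y)-a|\le c\}$ is covered by two intervals of length $\delta^{3/4}$. Thus $|D(y_i(s))-a_i|>c$ with probability at least $1/2$. This proves \eqref{varJ}.
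\end{proof}

\begin{proof}[Proof of Theorem~\ref{T2}(c)]
By \eqref{merge} and \eqref{ibp}, $\bar q(\tau)\to q_T$ and $v(\infty)=T(1-q_T)/2$, where $T=\Gamma v(\infty)/2>0$. Hence $q_T=1-4/\Gamma$.

Next let $d=\|b-b'\|^2$. It\^o's formula gives $|\dot d-2\Gamma V(1-\rho)|\le2\Lambda d$, so $d(\eps)\asymp\eps$. After time $\eps$ we have $2V(1-\rho)=\|g(b)-g(b')\|^2\asymp d$, so $|\dot d|\le Cd$. Therefore
\begin{equation}\label{crude}
c\,\eps e^{-C\tau}\le1-R_\eps(\tau)\le C\eps e^{C\tau}.
\end{equation}

Suppose that $|\rho|\le x\le1$ on $[\tau-L,\tau]$. If $\Sigma_\tau$ is nonempty and lies in this interval, the product in \eqref{branch} is at most $x$. If it also has at least two points, the product is at most $x^2$. Hence
\[
1-\rho(\tau)\ge(1-x)(1-p_0-2p_{\rm far}+xp_2).
\]
By Lemma~\ref{offspring} we can fix $L$, $\tau_0\ge L+2$ and $\beta>1$ such that the last factor is at least $\beta$ whenever $x\ge x_0$, $\tau\ge\tau_0$ and $N$ is large.

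Let $N\to\infty$, and take $\tau_1\ge\tau_0$ and $0<u\le1-x_0$. We have shown that if $1-R_\eps\ge u$ on $[\tau_1-L,\tau_1]$, then $1-R_\eps(\tau_1)\ge\beta u$. By continuity $1-R_\eps$ can then never return to the level $u$, so it is at least $\beta u$ on all of $[\tau_1,\infty)$. By \eqref{crude} we may begin at $\tau_0$ with $u=c\eps$. The lower bound is multiplied by $\beta$ after each interval of length $L$, until it reaches $1-x_0$. This proves \eqref{chaos}. Since $x_0$ is arbitrary, $R_\eps(\tau)\to0$.
\end{proof}

\section{The approach to the stationary state}

The temperature $\Gamma V/2$ in \eqref{sde} is set by the process itself, so convexity alone does not exclude lasting oscillations. We exclude them in two regimes by constructing a Lyapunov function.

\begin{theorem}\label{T3}
There are positive functions $\delta(\alpha)$ and $\alpha_0(\bar\Gamma)$ with the following property. Assume either
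\begin{enumerate}
\item[(A)] $0<\alpha<\alpha_c$, $|\Gamma-\Gamma_c(\alpha)|\le\delta(\alpha)$, and the start is $\pi_{T_0}$ with $0<T_0\le\delta(\alpha)$; or
\item[(B)] $0<\Gamma\le\bar\Gamma$, $0<\alpha\le\alpha_0(\bar\Gamma)$, and all initial scores are zero.
\end{enumerate}
Then $v(\tau)$ has a limit $v_\infty$. If $\Gamma\le\Gamma_c(\alpha)$, then $v_\infty=0$. If $\Gamma>\Gamma_c(\alpha)$, then $v_\infty>0$ and the conclusions of Theorem~\ref{T2}(c) hold. In case (A),
\begin{equation}\label{onset}
v_\infty\sim\frac{8(\Gamma-\Gamma_c)}{\kappa\,\Gamma_c^3}\qquad\text{as }\Gamma\downarrow\Gamma_c .
\end{equation}
In case (B), for fixed $\Gamma>4$,
\begin{equation}\label{crowded}
\lim_{\alpha\to0}\alpha v_\infty=\frac{8x}{\Gamma^2},\qquad\text{where }x\text{ solves }\ \E D(\sqrt x\,Z)=\frac4\Gamma .
\end{equation}
\end{theorem}

If $\Gamma<2$, then \eqref{energy} gives $v\to0$ at once, so assume $\Gamma\ge2$. In case (A) the constants below are uniform over $\Gamma\le2\Gamma_c$ and $T_0\le1$. In case (B) they depend only on $\bar\Gamma$, because the same is true of $r$, $\lambda$ and $\Lambda$.

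\subsection{Relaxation toward a Gibbs state}

We first show that, under any $\pi_T$,
\begin{equation}\label{heat}
\Var F\asymp PT^2 .
\end{equation}
The upper bound follows from the Poincar\'e inequality and \eqref{ibp}. For the lower bound let $\psi=(b-b^*)\cdot g$, so that $\avg\psi_T=PT$ and $\psi\ge\lambda|b-b^*|^2$. Integration by parts gives $\Cov(\phi,\psi)=T\avg{(b-b^*)\cdot\nabla\phi}_T$. Hence $\Cov(F,\psi)=PT^2$ and $\Var\psi\le(1+\Lambda/\lambda)PT^2$. The Cauchy--Schwarz inequality yields \eqref{heat}.

Let $p$ be the law of $b(\tau)$ and let $T=\Gamma V/2$. Let $S$ be the temperature for which $\pi_S$ has the same mean energy as $p$, and put $K=\KL(p\,|\,\pi_S)/P$. By \eqref{heat}, $d\mathcal E/dS\asymp1$. So \eqref{energy} gives $S\asymp\mathcal E\asymp T\le C/\alpha$ and
\begin{equation}\label{Sdot}
\dot S=a(\tau)\,S\,\theta,\qquad c\le a\le C .
\end{equation}

Because the energies match, $K$ is stationary with respect to $S$. The entropy production formula for the Fokker--Planck equation gives
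\[
\dot K=-T\,\|\nabla\log(p/\pi_T)\|^2+\Bigl(\frac1S-\frac1T\Bigr)\dot{\mathcal E}.
\]
The last term equals $(2/\Gamma)(T/S-1)\theta$. By the logarithmic Sobolev inequality, the first is at most $-2\lambda\KL(p\,|\,\pi_T)/P$. The matching of energies also gives
\[
\KL(p\,|\,\pi_T)=PK+\KL(\pi_S\,|\,\pi_T)\ge PK+cP(T/S-1)^2 .
\]
The inequality holds by \eqref{heat} and $T\asymp S$, since $\Var F$ is the second derivative of the log partition function in $1/T$. Completing the square, we obtain
\begin{equation}\label{Kdot}
\dot K\le-2\lambda K+C_1\theta^2 .
\end{equation}

In case (A), $K(0)=0$. In case (B), $K(1)$ is bounded as $N\to\infty$. Indeed, by Stam's inequality the entropy per coordinate $h$ of $p$ satisfies $\dot h\ge-\Lambda+cTe^{-2h}$, so $h(1)$ is bounded below. The entropy per coordinate of $\pi_S$ is bounded above, since its covariance is at most $S/\lambda$. The difference of the two is $K$.

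Finally, Talagrand's inequality couples $b\sim p$ and $\hat b\sim\pi_S$ so that
\begin{equation}\label{tal}
\|b-\hat b\|^2\le2SK/\lambda .
\end{equation}

\subsection{A Lyapunov function}

By the Arzel\`a--Ascoli theorem, $S$ converges locally uniformly along a subsequence of $N$. So does $\theta$, by Proposition~\ref{limit}. We keep the same letters for the limits, which still satisfy \eqref{Sdot} almost everywhere. By \eqref{Kdot}, $K\le k+o(1)$, where
\[
\dot k=-2\lambda k+C_1\theta^2,
\]
with $k(0)=0$ in case (A) and $k(1)<\infty$ in case (B).

\begin{lemma}\label{lyap}
There is $\delta_0>0$, depending only on the constants in \eqref{Sdot} and \eqref{Kdot}, such that the following holds. If
\begin{equation}\label{close}
|\theta-f(S)|\le\delta_0\sqrt k\qquad\text{for all }\tau\ge1,
\end{equation}
then $S$ converges to a limit $S_\infty$ with $S_\infty f(S_\infty)=0$, and $v\to2S_\infty/\Gamma$.
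\end{lemma}

\begin{proof}
By \eqref{close}, $2f(S)\theta\ge\theta^2-\delta_0^2k$. Choose $C_2$ large and then $\delta_0$ small, with $2C_1\delta_0^2\le\lambda$. Then
\[
\mathcal L=k-C_2\int_{S(1)}^{S}\frac{f(x)}x\,dx\qquad\text{satisfies}\qquad
\dot{\mathcal L}=-2\lambda k+C_1\theta^2-C_2af(S)\theta\le-\lambda k-\theta^2 .
\]
If $\mathcal L\to-\infty$, then $S\to0$, because $S$ is bounded above. In that case $v\le CS\to0$.

Otherwise $k$, $\theta^2$ and $f(S)^2$ are integrable. By uniform continuity, $k\to0$ and $f(S)\to0$. If $S$ did not converge, it would cross infinitely often an interval on which $f$ vanishes. Inside that interval $\dot k\le-\lambda k$ and $|\dot S|\le C\sqrt k$. So $S$ moves by at most $C\sqrt k$ during a crossing, with $k$ evaluated at its beginning. This contradicts $k\to0$. Hence $S$ converges to a zero of $f$. By \eqref{tal} and \eqref{ibp}, $v\to S_\infty(1-q_{S_\infty})/2=2S_\infty/\Gamma$.
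\end{proof}

For the dichotomy in Theorem~\ref{T3} it now suffices to verify \eqref{close}, and to show that $q_T>Q$ for $0<T\le\sup S$. Indeed, for $\Gamma\le\Gamma_c$ the function $f$ then has no positive zero in this range, so $v_\infty=0$. For $\Gamma>\Gamma_c$, Theorem~\ref{T2} applies.

\subsection{Near the critical line}

By Lemma~\ref{cavity}, for small $T_1$ we have $\kappa T/2\le q_T-Q\le2\kappa T$ on $[0,T_1]$. Assume $T_0\le T_1/2$ and $|\Gamma/\Gamma_c-1|\le\kappa T_1/8$. Then $|f|\le CT_1$ on $[0,T_1]$, and $f(T_1)\le-\kappa T_1/8$.

The function $q$ is $C/\sqrt N$-Lipschitz. So, as long as $S\le T_1$, \eqref{tal} gives $|\theta-f(S)|\le C\sqrt{T_1k}$. For small $T_1$ this implies the inequality in \eqref{close}, and hence $\dot k\le-\lambda k+2C_1f(S)^2$. It follows that $k\le CT_1^2$ and $|\theta-f(S)|\le CT_1^{3/2}$. If $T_1$ is small enough, $\theta$ is therefore negative when $S$ is near $T_1$, and $S$ never reaches $T_1$.

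This proves both required properties. For $\Gamma>\Gamma_c$, the equation $f(S_\infty)=0$ reads $\kappa S_\infty+O(S_\infty^2)=4/\Gamma_c-4/\Gamma$. The left side is at least $\kappa S_\infty/2$, so $S_\infty\to0$ as $\Gamma\downarrow\Gamma_c$. This gives \eqref{onset} and completes case (A).

\subsection{Crowded markets}

Let $\phi_1=\log\cosh$, $\phi_2=\tanh^2$ and $\Phi_j(x)=\E\phi_j(\sqrt x\,Z)$. There are numbers $\delta_\alpha\to0$ as $\alpha\to0$ such that, w.h.p., on $B(r)$,
\begin{equation}\label{ulln}
\bigl|\nabla\{F-N\Phi_1(|b|^2/2N)\}\bigr|+\bigl|\nabla\{Nq-N\Phi_2(|b|^2/2N)\}\bigr|\le\delta_\alpha\sqrt N .
\end{equation}
Indeed, fix $b$ and a unit vector $u$. The sum $\sum_i\phi_j'(X_i\cdot b)X_i\cdot u$ has independent sub-Gaussian terms. It deviates from its mean by $\delta\sqrt N$ with probability at most $2e^{-c\delta^2N}$. It is $C\sqrt N$-Lipschitz in $(b/\sqrt N,u)$, and a $\delta$-net for these variables has at most $(C/\delta)^{2P}$ points. A union bound with $\delta=\alpha^{1/4}$, together with $|w|\le\sqrt P$, gives \eqref{ulln}.

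Since $\Phi_1'(x)=\frac12\E D(\sqrt x\,Z)>0$, there is a function $\Xi$ on $\mathbb R$, with bounded first and second derivatives, such that $\Phi_2=\Xi\circ\Phi_1$ on $[0,r^2/2]$. Both expressions in braces in \eqref{ulln} vanish at $b=0$. It follows that $q-\Xi(F/N)$ is $C\delta_\alpha/\sqrt N$-Lipschitz on $B(r)$. By the Poincar\'e inequality, $F/N$ concentrates at the same value under $p$ and $\pi_S$. So \eqref{tal} gives, in the limit,
\[
|\theta-f(S)|\le C\delta_\alpha\sqrt{\alpha Sk}\le C\delta_\alpha\sqrt k .
\]
For small $\alpha$ this is \eqref{close}.

Next let $0<T\le\sup S$, and put $\bar m=\avg{\tanh y}_T$ and $m^*=\tanh(Xb^*)$. The Poincar\'e inequality gives $\Var y_i\le C\alpha T$, so $|\bar m-\tanh\avg y_T|\le C\alpha T\sqrt N$. As $\avg g_T=0$, the same bound holds for $|g(\avg b_T)|$. It then holds for $|\avg b_T-b^*|$, by \eqref{conv}, and hence for $|\bar m-m^*|$. Also $|m^*|\le\sqrt2\,|w|/\lambda\le C\sqrt{\alpha N}$, which shows in passing that $\Gamma_c\to4$. By \eqref{ibp},
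\[
2\sum_i\Var(\tanh y_i)\ge\avg{|g|^2}_T-o(N)\ge\lambda PT-o(N).
\]
Using $|\bar m|^2\ge|m^*|^2-2|m^*|\,|\bar m-m^*|$, we conclude that
\[
q_T-Q\ge(\lambda/2-C\sqrt\alpha)\,\alpha T>0
\]
for small $\alpha$. This proves the dichotomy in case (B).

Finally fix $\Gamma>4$. In the limiting Gibbs state $q$ concentrates at $1-4/\Gamma$. By \eqref{ulln}, $x=|b|^2/2N$ then satisfies $\E D(\sqrt x\,Z)=4/\Gamma+O(\delta_\alpha)$, and $|g-2b/\Gamma|\le C\delta_\alpha\sqrt N$. So $|g|^2/N=8x/\Gamma^2+O(\delta_\alpha)$. This gives \eqref{crowded} and completes the proof of Theorem~\ref{T3}.\qed

\section{Conclusion}

In the symmetric phase of the MG without decision noise, the turbulence anticipated by Marsili and Challet sets in at a sharp threshold, and it is chaos in the strict sense of sensitive dependence. Above $\Gamma_c$ the equilibrium repels. In a stationary state the fluctuations have hardened the agents' preferences until $\Gamma(1-\bar q)=4$, the condition of marginal stability. This resembles the edge of stability observed in the training of neural networks \citep{Cohen}. All the volatility of such a state is excess volatility, in the sense that a record of the news with a small initial gap eventually explains none of it.

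We have not proved that $v(\tau)$ converges from every start for all $\alpha<\alpha_c$ and all $\Gamma$. Nor have we excluded, for general $\alpha$, a volatile state far from equilibrium when $4<\Gamma<\Gamma_c$. Theorems~\ref{T2} and~\ref{T3} take $N\to\infty$ before $\tau\to\infty$, and the phase $\alpha>\alpha_c$ is not treated. Restoring the coin tosses should add a positive term to the noise variance in \eqref{sde}. We expect it to round the transition as a field rounds that of a ferromagnet, which would explain the crossover seen in simulations.

\end{document}
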